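# Transport Geodesics Without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Substitutes for the Wasserstein distance have so far been of two kinds. Some, like the subspace robust distance, keep geodesics along which mass moves in straight lines, but converge at the rate $n^{-1/d}$ on samples. Others, like sliced and kernel distances, converge fast but lose these geodesics. We show that one distance can do both. We construct a random Hilbertian distance that extends the Euclidean one, metrizes weak convergence on bounded sets, and has displacement interpolations as its geodesics. Its expected sampling error on the unit ball is $n^{-1/2}$, up to a factor that grows as slowly as we wish, with no dependence on the dimension or on the measure. It also controls the subspace robust distances with the best modulus compatible with such a rate. We then show that some property had to be given up. If common noise and common outliers never increase a continuous distance, then even approximate displacement midpoints force the rate $n^{-2/d}$, and this exponent is sharp.

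## 1. Introduction

Optimal transport (OT) is valued in data science for the way it interpolates: along a Wasserstein geodesic, each unit of mass travels on a straight line at constant speed (McCann, 1997). Its main weakness is statistical. An absolutely continuous measure on $\mathbb R^d$ stays at distance at least of order $n^{-1/d}$ from any $n$ samples (Dudley, 1969). Paty & Cuturi (2019) sought a more robust distance with the same geometry. Their subspace robust Wasserstein (SRW) distance extends the ground metric, has the Wasserstein topology, and has straight-line geodesics. In fixed dimension, however, it is equivalent to the Wasserstein distance, and its dimension-free rate is only logarithmic in $n$ (Vasan, 2025). This paper asks whether those three properties make the curse of dimensionality unavoidable.

**Earlier work.** Projection robust distances converge at rates whose exponent does not depend on $d$ (Lin et al., 2021; Boedihardjo, 2024), but they do not have these geodesics. Park & Slepčev (2023) proved parametric rates, under a regularity condition, for the length metric of the sliced distance. Lavenant et al. (2024) built a geodesic distance from Sinkhorn divergences. In both cases the geodesics are no longer displacement interpolations in general.

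Linearized OT represents a measure by its optimal map from a fixed reference (Wang et al., 2013). Its geodesics are the generalized geodesics of Ambrosio et al. (2005), which are displacement interpolations. But it dominates the Wasserstein distance and inherits its slow convergence.

We use linearized OT with a very thin reference and a weak norm. Optimal maps exist as soon as the reference charges no Lipschitz hypersurface (McCann, 1995; Gigli, 2011), and empirical OT costs adapt to the simpler of the two measures (Hundrieser et al., 2024). Our reference is designed to benefit from both facts. The closest earlier construction is that of no-collision maps (Nurbekyan et al., 2020; Negrini & Nurbekyan, 2024), which split a measure recursively by hyperplanes and use the cell means as features. Such splits are discontinuous at measures that charge a splitting hyperplane. Our maps are continuous versions of them, with random directions as in Dasgupta & Freund (2008).

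**Contributions.** Theorem 1 answers the question in the negative. It gives a distance with the three properties above and a nearly parametric, dimension-free rate. The distance is drawn at random, independently of the data. The rate holds for every measure on average over the draw, and for a fixed draw it holds for all bounded densities at once. The distance is not fast merely because it is weak: no distance with a polynomial dimension-free rate controls SRW better, up to a constant in the exponent.

Theorem 2 explains why the usual constructions could not achieve this. They all contract under common noise, and in that class straight-line geodesics do force the curse of dimensionality.

**Paper structure.** §2 recalls the background. §3 defines the distance and states the main theorem. We study its geometry in §4 and its sample complexity in §5. §6 contains the impossibility result. The longer proofs are in the appendix.

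## 2. Background on Optimal Transport

Let $B$ be the closed unit ball of $\mathbb R^d$. We write $\mathscr P_c$ for the compactly supported probability measures on $\mathbb R^d$, and $\mathscr P(B)$ for those supported in $B$. The empirical measure of $n$ independent samples from $\mu$ is $\hat\mu_n$.

We write $\mathcal W$ for the 2-Wasserstein distance, and $\mathcal W_1$ for the 1-Wasserstein distance between finite measures of equal mass. We use the Knott–Smith criterion: a plan between measures of $\mathscr P_c$ is optimal for $\mathcal W$ if and only if it is concentrated on the graph of $\partial\varphi$ for a convex $\varphi:\mathbb R^d\to\mathbb R$ (Villani, 2009, Ch. 5).

**Displacement distances.** For a coupling $\pi$ of $\mu$ and $\nu$, let $\mu^\pi_t$ be the law of $(1-t)x+ty$ under $\pi$.

**Definition 1.** A distance $D$ on $\mathscr P_c$ is *continuous* if $D(\mu_j,\mu)\to0$ whenever $\mu_j\to\mu$ weakly inside a fixed ball. It is a *displacement distance* if any $\mu,\nu$ admit a coupling $\pi$ such that $D(\mu^\pi_s,\mu^\pi_t)=|s-t|\,D(\mu,\nu)$ for all $s,t\in[0,1]$.

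**Robust distances.** Let $P_E$ range over the orthogonal projectors of rank $k$. The projection and subspace robust distances are
$$\mathcal P_k(\mu,\nu)=\sup_E\mathcal W(P_{E\#}\mu,P_{E\#}\nu),\qquad \mathcal S_k^2(\mu,\nu)=\inf_\pi\sup_E\int\|P_E(x-y)\|^2\,d\pi .$$
Paty & Cuturi (2019, Theorem 1 and Propositions 2 and 4) prove that $\mathcal S_k$ is a displacement distance, and that
$$\mathcal S_k(\mu,\nu)=\max_{0\preceq\Omega\preceq I,\ \operatorname{tr}\Omega=k}\mathcal W(\Omega^{1/2}_\#\mu,\Omega^{1/2}_\#\nu),\qquad \sqrt{k/d}\;\mathcal W\le\mathcal S_k\le\mathcal W.\tag{1}$$
Among distances that dominate $\mathcal P_k$, their choice cannot be improved.

**Proposition 1.** *$\mathcal S_k$ is the smallest continuous displacement distance that dominates $\mathcal P_k$.*

*Proof.* Let $D$ be such a distance. By continuity we may take $\mu,\nu$ finitely supported. Let $\pi$ give a $D$-geodesic. For a dense set of $E$, the atoms of $\mu$ have distinct projections. For small $t$, each projected particle is then closest to the projected atom it started from. Hence
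$$t^2D^2(\mu,\nu)\ge\mathcal W^2(P_{E\#}\mu,P_{E\#}\mu^\pi_t)=t^2\int\|P_E(x-y)\|^2d\pi .$$
Take the supremum over $E$. $\square$

## 3. Cascade Distances

**A random tree.** To each finite binary word $u$, of length $|u|$, attach a variable $U_u$ uniform on $(0,1)$ and a vector $\zeta_u\sim\mathcal N(0,I_d)$. All these variables are independent, and we call the family the *draw*.

Put $I_\emptyset=[0,1)$. Split each interval $I_u$, of length $a_u$, into intervals $I_{u0}$ and $I_{u1}$ of lengths $U_ua_u$ and $(1-U_u)a_u$. Let
$$\chi_u=U_u\mathbf 1_{I_{u1}}-(1-U_u)\mathbf 1_{I_{u0}}.$$
Since $\mathbb E\sum_{|u|=m}a_u^2=(2/3)^m$, the mesh tends to zero almost surely. The constant $1$ and the $\chi_u$ then form an orthogonal basis of $L^2[0,1)$. We write $E_m$ for averaging over the intervals of depth $m$.

Given scales $\lambda_0\ge\lambda_1\ge\dots>0$, define
$$Z_M=\sum_{|u|<M}\lambda_{|u|}\,\zeta_u\,\chi_u:\ [0,1)\to\mathbb R^d .$$
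For $|u|=M$, the function $Z_M$ takes a constant value $z_u$ on $I_u$, which we call a *site*.

**The problem at depth $M$.** A *partition* of $\mu$ is a family $(\mu_u)_{|u|=M}$ of nonnegative measures with masses $a_u$ and sum $\mu$. Its value is $\sum_u\int\langle z_u,x\rangle\,d\mu_u$. It is *$\eta$-optimal* if this value is within $\eta$ of the maximum.

The next lemma says that nearly optimal partitions are close to each other, uniformly in $\mu$ and $d$. It is in the spirit of the isolation lemma of Mulmuley et al. (1987).

**Lemma 1.** *Fix $M\ge1$, $\lambda_0,\dots,\lambda_{M-1}$ and $\varepsilon>0$. There is $\eta>0$ such that for every $d$, every $\mu\in\mathscr P(B)$, and every linear map $g$ from $\mathbb R^d$ to a Euclidean space,*
$$\mathbb E\sup\sum_{|u|=M}\mathcal W_1(g_\#\mu_u,g_\#\mu'_u)\le\varepsilon\Big(\|g\|_{L^2(\mu)}+\iint_{x\ne y}\frac{\|g(x-y)\|}{\|x-y\|}\,d\mu\,d\mu\Big),$$
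*where the supremum runs over pairs of $\eta$-optimal partitions of $\mu$.*

In particular, a given $\mu$ almost surely has a unique optimal partition at each depth.

**Choice of the scales.** Fix any function $\ell:\mathbb N\to[1,\infty)$ that tends to infinity. Choose a decreasing sequence $(\varepsilon_M)_{M\ge1}$ such that
$$0<\varepsilon_M\le2^{-10M},\qquad\text{and}\qquad\varepsilon_M^2\le1/n\ \text{ whenever }\ \ell(n)<16^M.$$
Put $\lambda_0=1$. Given $\lambda_0,\dots,\lambda_{M-1}$, let $\eta_M$ come from Lemma 1 with $\varepsilon=\varepsilon_M^2$, and set
$$\lambda_M=\varepsilon_M^3\min(\lambda_{M-1},\eta_M).\tag{2}$$
These scales are deterministic and do not depend on $d$. Almost surely, $Z_M$ converges uniformly to a bounded function $Z$, continuous off a countable set. The law of $Z$ is our reference measure. Although it is very thin, it can be mapped optimally onto any measure.

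**Lemma 2.** *Almost surely, the following holds for all $\mu\in\mathscr P_c$. Exactly one coupling of Lebesgue measure on $[0,1)$ with $\mu$ maximizes $\int\langle Z(s),x\rangle\,d\pi(s,x)$, and it is induced by a map $T_\mu:[0,1)\to\mathbb R^d$.*

We put $b_u(\mu)=\int_{I_u}T_\mu$ and $c_u(\mu)=\int\chi_uT_\mu$. Thus $b_\emptyset(\mu)$ is the mean of $\mu$.

**Definition 2.** The *cascade distance* is given by
$$\mathcal D^2(\mu,\nu)=\|b_\emptyset(\mu)-b_\emptyset(\nu)\|^2+\sum_u64^{-|u|}\,\|c_u(\mu)-c_u(\nu)\|^2 .$$

**Theorem 1.** *There is an absolute constant $C$ such that, for every $\ell$ as above and every $d$:*

1. *Almost surely, $\mathcal D$ is a displacement distance, $\mathcal D(\delta_x,\delta_y)=\|x-y\|$ for all $x,y$, and $\mathcal D$ metrizes weak convergence on every ball. The space $(\mathscr P_c,\mathcal D)$ is isometric to a convex cone in a Hilbert space.*

2. *For every $\mu\in\mathscr P(B)$ and every $n$, averaging over the draw and an independent sample,*
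$$\mathbb E\,\mathcal D^2(\mu,\hat\mu_n)\le C\,\frac{\ell(n)}{n}.$$

3. *For almost every draw there is $C'<\infty$ such that, for every $n$, every $A$ and every $\mu\in\mathscr P(B)$ with density at most $A$, averaging over the sample alone,*
$$\mathbb E\,\mathcal D^2(\mu,\hat\mu_n)\le C'(1+A)^2\,\frac{\ell(n)}{n}.$$

4. *For distinct $\mu,\nu\in\mathscr P(B)$, $k\le d$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal D(\mu,\nu)\ge\exp\Big(-\frac{Ck}{\delta\,\mathcal S_k^2(\mu,\nu)}\Big).$$

Since $\mathcal D$ dominates the distance between means, the factor $1/n$ cannot be improved.

## 4. Geometry of Cascade Distances

**Geodesics.** As in linearized OT, the maps $T_\mu$ form a convex cone.

*Proof of Theorem 1(1).* A coupling is a maximizer in Lemma 2 exactly when its image under $(s,x)\mapsto(Z(s),x)$ is optimal for $\mathcal W$. By the Knott–Smith criterion and uniqueness, the maps $T_\mu$ are therefore exactly the bounded maps $T$ such that $T\in\partial\varphi(Z)$ almost everywhere, for some convex $\varphi$. These maps form a convex cone that contains the constants. In particular $T_{\delta_x}=x$, which gives the formula for Dirac masses.

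Since $1$ and the $\chi_u$ form a basis, $\mathcal D(\mu,\nu)$ is a Hilbertian norm of $T_\mu-T_\nu$. Let $\pi$ be the joint law of $(T_\mu,T_\nu)$. The map $(1-t)T_\mu+tT_\nu$ lies in the cone and has law $\mu^\pi_t$, so it equals $T_{\mu^\pi_t}$. Hence $\mathcal D$ is a displacement distance.

Let $\mu_j\to\mu$ weakly inside a ball. The optimal values converge, by continuity of $\mathcal W$. As $Z$ is bounded and almost everywhere continuous, every weak limit point of the optimal couplings is optimal for $\mu$. By uniqueness, these couplings converge to the one induced by $T_\mu$. Thus $b_u(\mu_j)\to b_u(\mu)$ for each $u$, and $\mathcal D(\mu_j,\mu)\to0$ by dominated convergence. The probability measures on a closed ball form a weakly compact set, so the two topologies coincide there. $\square$

Barycenters are explicit as well. For weights $t_j\ge0$ with sum $1$, the unique minimizer of $\sum_jt_j\mathcal D^2(\cdot,\mu_j)$ is the law of $\sum_jt_jT_{\mu_j}$.

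**Comparison with SRW.** The first $M$ levels of the tree determine each coordinate of $T_\mu$ up to an error that does not depend on $d$. The proof uses a quadratic recursion for variances, modeled on stochastic localization (Eldan, 2020).

**Lemma 3.** *There is an absolute constant $C_0$ such that for $\mu\in\mathscr P(B)$, every unit vector $e$ and every $M\ge1$,*
$$\mathbb E\int_0^1\langle e,T_\mu-E_MT_\mu\rangle^2\le C_0/M .$$

For $\mu,\nu\in\mathscr P(B)$, put
$$\Delta_m=\sum_{|u|=m}\|b_u(\mu)-b_u(\nu)\|=\|E_m(T_\mu-T_\nu)\|_{L^1}.$$
This sequence is nondecreasing. We have
$$c_u=U_ub_{u1}-(1-U_u)b_{u0},\qquad b_{u1}=(1-U_u)b_u+c_u,\qquad b_{u0}=U_ub_u-c_u.\tag{3}$$
It follows that $\sum_{|u|=m}\|c_u(\mu)-c_u(\nu)\|\le\Delta_{m+1}\le\Delta_m+2\cdot16^m\,\mathcal D(\mu,\nu)$. Therefore
$$16^{-M}\Delta_M\le\mathcal D(\mu,\nu)\le8\sum_{m\ge0}8^{-m}\Delta_m.\tag{4}$$

*Proof of Theorem 1(4).* Write $S=\mathcal S_k(\mu,\nu)\le2$ and let $\Omega$ be optimal in (1). Put $\rho_\mu=\|\Omega^{1/2}(T_\mu-E_MT_\mu)\|_{L^2}$, and define $\rho_\nu$ likewise. Lemma 3, applied to the eigenvectors of $\Omega$, bounds $\mathbb E\rho_\mu^2$ and $\mathbb E\rho_\nu^2$ by $C_0k/M$.

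The pair $(T_\mu,T_\nu)$ couples $\mu$ and $\nu$, and $\|T_\mu-T_\nu\|\le2$ pointwise. Hence
$$S\le\rho_\mu+\rho_\nu+\|E_M(T_\mu-T_\nu)\|_{L^2}\le\rho_\mu+\rho_\nu+\sqrt{2\Delta_M}.$$
Take $M=\lceil32C_0k/(\delta S^2)\rceil$. With probability at least $1-\delta$, both $\rho_\mu$ and $\rho_\nu$ are at most $S/4$. Then (4) gives $\mathcal D\ge16^{-M}S^2/8$, which implies the claim. $\square$

**Remark 1.** The exponent $k/\mathcal S_k^2$ is optimal. Let $\mu$ be uniform on $B$ and $n=2^d$. Any $n$ balls of radius $1/4$ carry at most half of $\mu$, so $\mathcal S_k^2(\mu,\hat\mu_n)\ge k/(32d)$ by (1). Suppose a distance $D$, random or not, has expected sampling error at most $Cn^{-\beta}$ on $\mathscr P(B)$ in all dimensions. Then for each $d\ge k$, some pair of measures has $k/\mathcal S_k^2\le32d$ and $\mathbb ED\le C2^{-\beta d}$.

## 5. Sample Complexity

We first replace the infinite tree by a finite one. Define the truncation error
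$$\Theta_M(\mu)=\sup\sum_{|u|=M}\Big\|b_u(\mu)-\int x\,d\mu_u^*\Big\|,$$
where the supremum runs over the optimal partitions $(\mu^*_u)$ at depth $M$. Below, $\|\cdot\|_2$ denotes the root mean square of a random variable.

**Lemma 4.** *Let $M\ge1$.*

*(a) For every $\mu\in\mathscr P(B)$, $\|\Theta_M(\mu)\|_2\le3\varepsilon_M$.*

*(b) For almost every draw there is $C'$, independent of $M$, $n$ and $A$, such that every $\mu\in\mathscr P(B)$ with density at most $A$ satisfies*
$$\Theta_M(\mu)+\|\Theta_M(\hat\mu_n)\|_2\le C'\big((1+A)\varepsilon_M+4^M/\sqrt n\big).$$

The finite problem is stable under sampling, whatever the measure. The proof is a sensitivity argument of a standard kind for network flows.

**Lemma 5.** *Fix the draw, and let $(\mu^*_u)$ be an optimal partition of $\mu\in\mathscr P(B)$ at depth $M$. There is an optimal partition $(\hat\mu^*_u)$ of $\hat\mu_n$ such that*
$$\Big\|\sum_u\big\|\textstyle\int x\,d(\hat\mu_u^*-\mu^*_u)\big\|\Big\|_2\le2\cdot4^M/\sqrt n .$$

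*Proof of Theorem 1(2) and (3).* Take $\nu=\hat\mu_n$ in the definition of $\Delta_m$. Apply Lemma 4(a) to $\mu$ and, conditionally on the sample, to $\hat\mu_n$. With Lemma 5 this gives
$$\|\Delta_m\|_2\le2\cdot4^m/\sqrt n+6\varepsilon_m\qquad(m\ge1).$$
Choose $M\ge1$ with $16^{M-1}\le\ell(n)<16^M$, so that $\varepsilon_M\le n^{-1/2}$. By (4) and the monotonicity of $\Delta_m$,
$$\|\mathcal D(\mu,\hat\mu_n)\|_2\le8\sum_{m\ge0}8^{-m}\|\Delta_{\max(m,M)}\|_2\le C\,4^M/\sqrt n\le4C\sqrt{\ell(n)/n}.$$
The same computation with Lemma 4(b) gives part (3). $\square$

## 6. Distances That Contract Under Noise

**Definition 3.** A distance $D$ *contracts under noise* if for all $\mu,\nu,\kappa\in\mathscr P_c$ and $t\in[0,1]$,
$$D(\mu*\kappa,\nu*\kappa)\le D(\mu,\nu),\qquad D\big((1-t)\kappa+t\mu,\,(1-t)\kappa+t\nu\big)\le D(\mu,\nu).$$

The Wasserstein, sliced, projection robust and subspace robust distances all have this property. So do the maximum mean discrepancies of translation-invariant kernels. The next lemma shows that any continuous distance of this kind controls a strongly convex statistic.

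**Lemma 6.** *Let $D$ be a continuous distance that contracts under noise. There are $C_D<\infty$ and a smooth function $g$ with $\nabla^2g\succeq I$ on $B$ such that*
$$\Big|\int g\,d(\mu-\nu)\Big|\le C_D\,D(\mu,\nu)\qquad\text{for all }\mu,\nu\in\mathscr P(B).$$

**Theorem 2.** *Let $D$ be a continuous distance that contracts under noise. Suppose there is $L<\infty$ such that any $\mu,\nu\in\mathscr P(B)$ have a coupling $\pi$ with $D(\mu,\mu^\pi_{1/2})\le L\,D(\mu,\nu)$. Then $D\ge c\,\mathcal W^2$ on $\mathscr P(B)$ for some $c>0$. Consequently, for every absolutely continuous $\mu\in\mathscr P(B)$ there is $c_\mu>0$ such that $D(\mu,\hat\mu_n)\ge c_\mu n^{-2/d}$ for all $n$.*

*Proof.* With $g$ from Lemma 6, strong convexity gives
$$\tfrac18\int\|x-y\|^2d\pi\le\int g\,d(\mu-\mu^\pi_{1/2})+\tfrac12\int g\,d(\nu-\mu)\le C_D\big(L+\tfrac12\big)D(\mu,\nu).$$
If $\mu$ is absolutely continuous and $\epsilon$ is small, any $n$ balls of radius $\epsilon n^{-1/d}$ carry at most half of $\mu$. Hence $\mathcal W^2(\mu,\hat\mu_n)\ge\epsilon^2n^{-2/d}/2$. $\square$

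**Remark 2.** The exponent is attained. Let $D(\mu,\nu)$ be the supremum of $\int f\,d(\mu-\nu)$ over the functions whose gradient and Hessian are bounded by $1$. This distance is continuous and contracts under noise. For $d>4$, the classical entropy bound for $C^2$ functions gives it the rate $n^{-2/d}$.

For measures with equal means, $\mathcal W^2$ is at most $4$ times the supremum with only the Hessian constrained (Bołbotowski & Bouchitté, 2025). After recentering the measures and cutting off the test functions, this gives $\mathcal W^2\le CD$ on $\mathscr P(B)$. A $\mathcal W$-optimal plan then satisfies $D(\mu,\mu^\pi_{1/2})\le\frac12D+\frac18\mathcal W^2\le LD$.

## 7. Conclusion

Straight-line geodesics, the weak topology and the Euclidean ground metric do not imply the curse of dimensionality. They do imply it once the distance also contracts under noise.

Our construction is an existence result, and it has limits. The scales (2) are far too small for floating-point computation. Fast convergence in $\mathcal D$ does not give fast convergence of interpolants in other distances. We do not know whether the factor $\ell(n)$ can be removed, or whether one fixed continuous displacement distance can be fast for all singular measures at once.

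## A. Proofs

At depth $M$ we write $N=2^M$. By Kantorovich duality there are numbers $\phi_u$ such that the *slack*
$$r(x,u)=\max_{u'}\big(\langle z_{u'},x\rangle-\phi_{u'}\big)-\big(\langle z_u,x\rangle-\phi_u\big)\ge0$$
has the following property: any partition of $\mu$ falls short of the maximal value by exactly $\sum_u\int r(x,u)\,d\mu_u$.

**Proof of Lemma 1.** We condition on the variables $U_v$.

*Anticoncentration.* Let $(y_u)_{|u|=M}$ be vectors with sum $0$, not all zero. For each word $v$, let $Y_v$ be the sum of the $y_u$ over the words $u$ that extend $v$. Then
$$\sum_u\langle z_u,y_u\rangle=\sum_{|v|<M}\lambda_{|v|}\langle\zeta_v,h_v\rangle,\qquad h_v=U_vY_{v1}-(1-U_v)Y_{v0}.$$
As in (3), both $\|Y_{v0}\|$ and $\|Y_{v1}\|$ are at most $\|Y_v\|+\|h_v\|$. Since $Y_\emptyset=0$, we get $\|y_u\|^2\le M\sum_v\|h_v\|^2$. The sum above is Gaussian with variance at least $\lambda_{M-1}^2\sum_v\|h_v\|^2$. Hence, for $\tau>0$,
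$$\mathbb P\Big(\Big|\sum_u\langle z_u,y_u\rangle\Big|\le\tau\Big)\le\frac{\tau\sqrt M}{\lambda_{M-1}\max_u\|y_u\|}.\tag{5}$$

*Cycles.* Now fix the sites and two $\eta$-optimal partitions. Glue them along $\mu$ into a random triple $(X,J,J')$, where $J$ and $J'$ are the two labels of $X$. The labels have the same law. The off-diagonal part of their joint law is therefore a circulation, which decomposes into at most $N^2$ distinct simple cycles $\gamma$, with weights $q_\gamma$.

For $\gamma=(u_1,\dots,u_p)$, with cyclic indices, take independent $X_1,\dots,X_p$, where $X_l$ has the law of $X$ given $(J,J')=(u_l,u_{l+1})$. Each of these laws is at most $\mu/q_\gamma$. Write $\mathbf E$ and $\mathbf P$ for expectation and probability over the $X_l$, and put
$$L_\gamma=\sum_l\|g(X_l-X_{l-1})\|,\qquad S_\gamma=\sum_l\langle z_{u_l},X_l-X_{l-1}\rangle .$$
The cycle $\gamma$ contributes $q_\gamma(\operatorname{law}X_l-\operatorname{law}X_{l-1})$ to $\mu_{u_l}-\mu'_{u_l}$. Thus
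$$\sum_u\mathcal W_1(g_\#\mu_u,g_\#\mu'_u)\le\sum_\gamma q_\gamma\,\mathbf EL_\gamma .$$
The potentials cancel along a cycle, so $S_\gamma=\sum_l\big(r(X_l,u_{l+1})-r(X_l,u_l)\big)$. Hence $\sum_\gamma q_\gamma\mathbf E|S_\gamma|\le2\eta$.

*Conclusion.* Fix $q\in(0,1)$ and $\tau>0$. Call an outcome *bad* for $\gamma$ if $q_\gamma<q$ or $|S_\gamma|>\tau$. Then $\sum_\gamma q_\gamma\mathbf P(\text{bad})\le N^2q+2\eta/\tau$. Moreover $\sum_\gamma q_\gamma\sum_l\operatorname{law}X_l\le\mu$. By Cauchy–Schwarz, bad outcomes contribute at most
$$2\sqrt{N(N^2q+2\eta/\tau)}\;\|g\|_{L^2(\mu)}.$$

The other outcomes contribute at most $q^{-N}\sum_\gamma\int L_\gamma\mathbf 1_{|S_\gamma|\le\tau}\,d\mu^{\otimes p}$, where we now sum over all simple cycles. This bound does not depend on the two partitions. There are at most $N^{N+1}$ simple cycles, so by (5) its expectation over the sites is at most
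$$q^{-N}N^{N+2}\,\frac{\tau\sqrt M}{\lambda_{M-1}}\iint_{x\ne y}\frac{\|g(x-y)\|}{\|x-y\|}\,d\mu\,d\mu .$$
Choose $q$, then $\tau$, then $\eta$ small enough. $\square$

**Bounds on the draw.** For distinct $u,u'$ of length $M$, the first coordinate of $z_u-z_{u'}$ is conditionally Gaussian with standard deviation at least $\lambda_{M-1}$. By Borel–Cantelli, there is almost surely a finite $K$ such that for all $m\ge0$ and $M\ge1$,
$$\max_{|u|=m}\|\zeta_u\|\le K2^m,\qquad\min_{u\ne u',\ |u|=|u'|=M}\|z_u-z_{u'}\|\ge\frac{\lambda_{M-1}}{K8^M}.\tag{6}$$
By (2), $\sum_{m\ge M}2^m\lambda_m\le2^{M+1}\lambda_M$. Hence $\|Z-Z_M\|_\infty\le K2^{M+1}\lambda_M=o(\lambda_{M-1})$.

**Proof of Lemma 2.** We first show that, almost surely, every set $F\subset[0,1)$ of positive measure has the following property: the differences $Z(s)-Z(s')$, for $s,s'\in F$, meet every nonempty open cone.

Along the branch of a fixed point of $[0,1)$, the pairs $(U_u,\zeta_u)$ are i.i.d. By Fubini, almost surely, almost every point has the following property: for each rational ball $O$, its branch contains infinitely many $u$ with $U_u\in[\frac13,\frac23]$ and $\zeta_u\in O$.

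Given $F$ and a cone, choose such a point at which $E_m\mathbf 1_F\to1$, and a ball $O$ whose closure lies in the cone. For deep enough $u$ as above, $F$ contains points $s\in I_{u1}$ and $s'\in I_{u0}$. Then $Z(s)-Z(s')=\lambda_{|u|}(\zeta_u+o(1))$ lies in the cone.

A maximizer exists, by lifting an optimal plan between the law of $Z$ and $\mu$. Any maximizer is concentrated on a set where $x\in\partial\varphi(Z(s))$. On that set, $\langle Z(s)-Z(s'),x-x'\rangle\ge0$.

Suppose a maximizer is not induced by a map. Then there are points $p\ne q$, a radius $\epsilon<\|p-q\|/4$ and a set $F$ of positive measure such that each $s\in F$ is paired with points of both balls $B(p,\epsilon)$ and $B(q,\epsilon)$. For $s,s'\in F$ and $v=Z(s)-Z(s')$, pair $s$ with a point near $q$ and $s'$ with a point near $p$. Monotonicity gives $\langle v,p-q\rangle\le2\epsilon\|v\|$. So $v$ avoids an open cone around $p-q$, a contradiction.

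Uniqueness follows, since the average of two maximizers is also induced by a map. $\square$

**Proof of Lemma 4.** Let $\mu_u$ be the image under $T_\mu$ of Lebesgue measure on $I_u$. Every coupling $\pi$ of Lebesgue measure with $\mu$ satisfies
$$\Big|\int\langle Z-Z_M,x\rangle\,d\pi\Big|\le R_M:=\sum_{m\ge M}\lambda_m\int\max_{|u|=m}|\langle\zeta_u,x\rangle|\,d\mu(x).\tag{7}$$
Every partition comes from some coupling, so $(\mu_u)_{|u|=M}$ is $2R_M$-optimal. Also $\mathbb ER_M\le2^{M+1}\lambda_M$ and $R_M\le K2^{M+1}\lambda_M$.

(a) By (2) and Markov's inequality,
$$\mathbb P(2R_M>\eta_M)\le\varepsilon_M^2.\tag{8}$$
Since $\Theta_M\le2$, Lemma 1 with $g=\mathrm{Id}$ gives $\mathbb E\Theta_M\le4\varepsilon_M^2$. Hence $\mathbb E\Theta_M^2\le8\varepsilon_M^2$.

(b) Let $\tau=\varepsilon_M^{3/2}\lambda_{M-1}$, and let $F$ be the set of points at which two sites have slack at most $\tau$. Outside $F$, an optimal partition sends each point to its unique site of zero slack. The partition $(\mu_u)$ does the same, except for a mass at most $2R_M/\tau\le4K\varepsilon_M$. Thus
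$$\Theta_M(\mu)\le2\mu(F)+8K\varepsilon_M .$$

By (6), $F$ is covered by at most $4^M$ slabs, with normals $z_u-z_{u'}$ and total width at most $2K32^M\varepsilon_M^{3/2}\le2K\varepsilon_M$. Any such family of slabs has total $\mu$-mass at most $C_dAK\varepsilon_M$.

The same argument applies to $\hat\mu_n$, with different potentials but the same normals. For each normal, the Dvoretzky–Kiefer–Wolfowitz inequality bounds the supremum of $|\hat\mu_n-\mu|$ over slabs by $C/\sqrt n$ in root mean square. Summing over the normals gives the claim. $\square$

**Proof of Lemma 5.** Let $f_u=d\mu_u^*/d\mu\in[0,1]$ and $\tilde\mu_u=f_u\hat\mu_n$, with mass $\tilde a_u$. Almost surely, the $\tilde\mu_u$ sum to $\hat\mu_n$ and have zero slack. They are therefore optimal among the decompositions of $\hat\mu_n$ with masses $\tilde a_u$.

Among the optimal partitions of $\hat\mu_n$, let $(\hat\mu^*_u)$ be one closest to $(\tilde\mu_u)$ in total variation. Their difference is a flow on the finite bipartite graph of atoms and sites. Decompose it, without cancellation, into simple cycles and simple paths from sites with an excess to sites with a deficit.

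A cycle could be added to $(\tilde\mu_u)$, and subtracted from $(\hat\mu^*_u)$, without violating the constraints. As both are optimal, it would have value zero. Subtracting it would then give a closer optimal partition, so there are no cycles.

The paths have total weight $\frac12\sum_u|\tilde a_u-a_u|$ and at most $2N$ edges each. Hence
$$\sum_u\Big\|\int x\,d(\hat\mu^*_u-\mu^*_u)\Big\|\le N\sum_u|\tilde a_u-a_u|+\sum_u\Big\|\int xf_u\,d(\hat\mu_n-\mu)\Big\|.$$
Each summand on the right is the error of a sample mean of variables of norm at most $1$. Its root mean square is therefore at most $n^{-1/2}$. $\square$

**Proof of Lemma 3.** Call the left-hand side $\alpha_M$. It is nonincreasing in $M$ and at most $1$. All sums below run over $|u|=M$.

Put $\zeta_u^\perp=\zeta_u-\langle e,\zeta_u\rangle e$ and
$$\Gamma=\sum_u\langle e,\zeta_u\rangle\langle e,c_u\rangle=\sum_u\langle\zeta_u,c_u\rangle-\sum_u\langle\zeta_u^\perp,c_u\rangle .$$
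We have $\int\chi_u^2\le a_u$ and $\mathbb E\sum_ua_u\langle e,\zeta_u\rangle^2=1$. By orthogonality and Cauchy–Schwarz,
$$\alpha_M-\alpha_{M+1}\ge\mathbb E\sum_u\frac{\langle e,c_u\rangle^2}{a_u}\ge(\mathbb E\Gamma)^2.\tag{9}$$
It remains to bound $\mathbb E\Gamma$ from below.

*One split.* For a measure $\kappa$ on $B$ of mass $a>0$, let $G(\kappa,\zeta,t)$ be the maximum of $\int\langle\zeta,x\rangle\,d\big(t\kappa_1-(1-t)\kappa_0\big)$ over the decompositions $\kappa=\kappa_0+\kappa_1$ in which $\kappa_0$ has mass $ta$. If $Q$ is the quantile function of $\langle\zeta,x\rangle$ under $\kappa/a$, then
$$G(\kappa,\zeta,t)=a\Big(t\int_t^1Q-(1-t)\int_0^tQ\Big).$$
In particular, $G$ is 1-Lipschitz for the $\mathcal W_1$ distance between the images of measures under $\langle\zeta,\cdot\rangle$.

Let $X,X'$ be independent with law $\kappa/a$. Then
$$\int_0^1G(\kappa,\zeta,t)\,dt=a\int_0^1\big(s-\tfrac12\big)Q(s)\,ds=\frac a4\,\mathbf E|\langle\zeta,X-X'\rangle| .$$
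For $\|y\|\le2$, the component $y^\perp$ orthogonal to $e$ satisfies $\|y\|-\|y^\perp\|\ge\langle e,y\rangle^2/4$. Averaging over a standard Gaussian $\zeta$ and an independent uniform $U$ gives
$$\mathbb E\big[G(\kappa,\zeta,U)-G(\kappa,\zeta^\perp,U)\big]\ge\frac a8\sqrt{\frac2\pi}\,\operatorname{Var}\langle e,X\rangle\ge\frac a{11}\operatorname{Var}\langle e,X\rangle.\tag{10}$$

*Comparison with the optimal partition.* Let $(\mu^*_u)$ be the almost surely unique optimal partition at depth $M$. It is independent of $(U_u,\zeta_u)_{|u|=M}$. Let $(\mu_u)$ be the partition induced by $T_\mu$.

Compare $T_\mu$ with a coupling that induces $(\mu^*_u)$ and then splits each cell optimally. At depth $M$, the value of $T_\mu$ is at most that of this coupling. The optimality of $T_\mu$ and (7) therefore give
$$\sum_u\langle\zeta_u,c_u\rangle\ge\sum_uG(\mu^*_u,\zeta_u,U_u)-\frac{2R_{M+1}}{\lambda_M}.$$
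On the other hand, with $g_u=\langle\zeta_u^\perp,\cdot\rangle$,
$$\langle\zeta_u^\perp,c_u\rangle\le G(\mu_u,\zeta_u^\perp,U_u)\le G(\mu_u^*,\zeta_u^\perp,U_u)+\mathcal W_1(g_{u\#}\mu_u,g_{u\#}\mu^*_u).$$

We bound the mean of the last term. Since $\zeta_u$ is independent of the sites of depth $M$, Lemma 1 applies conditionally on $\zeta_u$. The event $2R_M\le\eta_M$ thus contributes at most $2\varepsilon_M^2$. The term is always at most $2\|g_u\|_{L^2(\mu)}$, so by (8) and Cauchy–Schwarz the complementary event contributes at most $2\varepsilon_M$.

The total variance of $\langle e,x\rangle$ within the cells $(\mu_u)$ is $\int\langle e,x\rangle^2d\mu-\sum_u\langle e,b_u\rangle^2/a_u$, and its mean is $\alpha_M$. It changes by at most $2\Theta_M(\mu)$ when $(\mu_u)$ is replaced by $(\mu^*_u)$. Applying (10) to each $\mu^*_u$, we obtain
$$\mathbb E\Gamma\ge\frac{\alpha_M-8\varepsilon_M^2}{11}-2^{M+2}\varepsilon_M-2^{M+3}\varepsilon_{M+1}^3\ge\frac{\alpha_M}{11}-2^{-M}.$$

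*The recursion.* If $\alpha_M\le22\cdot2^{-M/2}$, we are done. Otherwise $M\ge9$, and for every integer $m\in[M/2,M)$ the last bound and (9) give $\alpha_m-\alpha_{m+1}\ge(\alpha_m/22)^2$. Then $1/\alpha_{m+1}\ge1/\alpha_m+1/484$, so $\alpha_M\le484/\lfloor M/2\rfloor$. $\square$

**Proof of Lemma 6.** We linearize $D$ by Gaussian smoothing, a classical device for Lipschitz functions on Banach spaces.

Let $O$ be the open ball of radius $3$, and let $\sigma$ be the constant density of the uniform law on $O$. Fix a smooth probability density $\kappa$ supported in $B$.

Let $H$ be the Sobolev space $H_0^{2d}(O)$. Its embedding into $H_0^d(O)$ is Hilbert–Schmidt, and $H_0^d(O)$ embeds into the bounded continuous functions. So there is $C_1$ such that the standard Gaussian vector $\Xi$ of any finite-dimensional subspace of $H$ satisfies $\mathbb E\|\Xi\|_\infty\le C_1$.

For distinct $\mu,\nu\in\mathscr P(B)$, put $v_{\mu\nu}=(\mu-\nu)*\kappa$. These functions have integral $0$, and their norms in $H$ are bounded by a constant $C_2$. Consider the subspace
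$$\mathcal F=\Big\{f\in H:\ \sup_{\mu\ne\nu}\frac{|\langle f,v_{\mu\nu}\rangle_H|}{D(\mu,\nu)}<\infty\Big\}.$$

It suffices to show that $\mathcal F$ is dense. Indeed, let $f_0$ represent the functional $\xi\mapsto\int\|y\|^2\xi(y)\,dy$. The function $x\mapsto\langle f_0,\kappa(\cdot-x)\rangle_H$ has Hessian $2I$. For $f\in\mathcal F$ close enough to $f_0$, the function $g(x)=\langle f,\kappa(\cdot-x)\rangle_H$ then has the required properties.

Let $w$ be orthogonal to $\mathcal F$, and scale it so that $\|w\|_\infty<\sigma/4$. The integral is represented by an element of $\mathcal F$, so $\int w=0$. We show that $w=0$.

*A coarse Lipschitz bound.* On the convex set of $\xi\in H$ with $\int\xi=0$ and $\|\xi\|_\infty\le\sigma/2$, define $\Phi(\xi)=D(\sigma+\xi,\sigma)$. This function is continuous for the uniform norm.

Let $t_0=\sigma/(2\|\kappa\|_\infty)<1$. For $0\le t\le t_0$, the function $\sigma+\xi-t\,\nu*\kappa$ is nonnegative. Adding $t\,\nu*\kappa$ to it gives $\sigma+\xi$, and adding $t\,\mu*\kappa$ gives $\sigma+\xi+tv_{\mu\nu}$. By Definition 3, these two measures are at distance at most $D(\mu,\nu)$. Subdividing longer segments, we get, within the domain of $\Phi$,
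$$|\Phi(\xi+tv_{\mu\nu})-\Phi(\xi)|\le(1+|t|/t_0)\,D(\mu,\nu).\tag{11}$$

*A cheap representation of $w$.* For every $\tau>0$, the vector $w$ lies in the closed convex hull of the symmetric set $\{\tau v_{\mu\nu}/D(\mu,\nu)\}$. Otherwise a separating functional would belong to $\mathcal F$ and would not vanish at $w$. So there is a finite sum
$$w_\tau=\sum_j\theta_jv_{\mu_j\nu_j},\qquad\theta_j\ge0,\qquad\sum_j\theta_jD(\mu_j,\nu_j)\le\tau,\qquad\|w-w_\tau\|_H\le\tau .$$

*Smoothing.* Let $V$ be the span of these $v_{\mu_j\nu_j}$, and let $\Xi$ be its standard Gaussian vector. Let $p$ be the density of $\sqrt\tau\,\Xi$ conditioned on $\|\Xi\|_\infty\le2C_1$, an event of probability at least $1/2$. This density is log-concave, compactly supported and of bounded variation. For small $\tau$, the function
$$\tilde\Phi(\xi)=\int_V\Phi(\xi+y)\,p(y)\,dy$$
is therefore defined and $C^1$ on $\{\xi\in V:\|\xi\|_\infty<\sigma/4\}$.

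Fix $v=v_{\mu_j\nu_j}\neq0$. On a line $y_0+\mathbb Rv$, the function $q(t)=p(y_0+tv)$ is unimodal with some mode $t_*$, and $\int dq=0$. Subtracting the value of $\Phi$ at $t_*$ and using (11),
$$\Big|\int\Phi(\xi+y_0+tv)\,dq(t)\Big|\le D(\mu_j,\nu_j)\Big(2\max q+\frac1{t_0}\int q\,dt\Big).$$
Integrate over $y_0\in v^\perp$ against $\|v\|_H\,dy_0$. Since $p$ is at most twice the density of $\sqrt\tau\,\Xi$, this gives
$$|\partial_v\tilde\Phi(\xi)|\le D(\mu_j,\nu_j)\Big(\frac{2C_2}{\sqrt\tau}+\frac1{t_0}\Big).$$

The derivative of $\tilde\Phi$ is linear in the direction. Hence
$$|\tilde\Phi(w_\tau)-\tilde\Phi(0)|\le2C_2\sqrt\tau+\tau/t_0 .$$
As $\tau\to0$, the left-hand side tends to $|\Phi(w)-\Phi(0)|=D(\sigma+w,\sigma)$, by continuity of $\Phi$. Therefore $w=0$. $\square$
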